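# THE RISK BOUND IN SOBOLEV CLASS REGRESSION FOR EVERY SHRINKING RATE OF THE NOISE NEIGHBORHOOD

Claude

*Autonomous unpublished manuscript*

Golubev and Nussbaum (1990) showed that Pinsker's bound, computed with the error variance, holds for regression over a Sobolev class when the error distributions vary in a Hellinger ball which shrinks more slowly than the estimation rate. We remove the condition on the shrinking rate and keep their other assumptions: independent errors with mean zero and bounded fourth moments, and a center with finite Fisher information. The normalized minimax risk converges whenever the ratio of radius to rate has a limit in $[0,\infty]$. The limit is expressed through an effective variance, defined by a Gaussian minimax problem, which runs from the inverse Fisher information to the variance. For a nonnormal center we find its exact slope at zero and its order of approach to the variance (on a logarithmic scale for smoothness one). The original radius condition then turns out to be necessary. A different necessary and sufficient condition is obtained for centers whose Hellinger distance under a shift $s$ is of order $|s|^\alpha$, $0<\alpha<1$.

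*AMS subject classifications.* Primary 62G20, 62G08; secondary 62C20.

*Key words and phrases.* Nonparametric regression, Pinsker's constant, critical Hellinger radius, Fisher information, bounded bias, nonlinear filtering.

## 1. Introduction and main result.

The exact asymptotics of the minimax risk over a Sobolev class go back to Pinsker (1980) for filtering and to Nussbaum (1985) for regression with normal errors. For nonnormal errors two answers are known. If the error distribution is given, the constant involves its inverse Fisher information. If the distribution is sufficiently uncertain, the constant involves the variance. We ask how much uncertainty the second answer requires, and what the constant is in between.

The observations are

$$y_i=f(x_i)+\xi_i,\qquad \int_0^{x_i}g=i/n,\qquad i=1,\dots,n,\tag{1.1}$$

where $g$ is a continuous positive density on $[0,1]$. The function $f$ lies in $W_2^m(P)=\{f\in W_2^m(0,1);\ \|D^mf\|^2\le P\}$, with $m$ natural and $P>0$. Put

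$$r=1/(2m+1),\qquad \varepsilon_n=n^{-mr},\qquad d=\int_0^1g^{-1}.$$

Let $Q_0$ be a distribution with mean zero, variance $\sigma^2>0$ and fourth moment less than a constant $c_4$. Write $H^2(Q,Q_0)=\int(\sqrt{dQ}-\sqrt{dQ_0})^2$. For a sequence $0\le\tau_n\to0$, the errors are independent with distributions $Q_i$, not necessarily equal, from

$$\mathbb Q_n=\{Q;\ H(Q,Q_0)\le\tau_n,\ E_Q\xi=0,\ E_Q\xi^4<c_4\}.\tag{1.2}$$

The normalized minimax risk is

$$\Delta_n=\varepsilon_n^{-2}\inf_{\hat f}\ \sup_{f\in W_2^m(P),\,Q_i\in\mathbb Q_n}E\|\hat f-f\|^2,\tag{1.3}$$

where estimators may depend on all quantities defining the model. With $Q_{0s}$ the shift of $Q_0$ by $s$, the regularity condition is

$$H(Q_{0s},Q_0)=O(|s|),\qquad s\to0.\tag{1.4}$$

It says that $Q_0$ has finite Fisher information $I$ for location. Then $J=I-\sigma^{-2}\ge0$, with equality only for normal $Q_0$. Denote Pinsker's bound for noise variance $v$ by

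$$\Delta^*(v)=\gamma(m)(vd)^{1-r}P^r,\qquad \gamma(m)=(2m+1)^r\Big(\frac m{\pi(m+1)}\Big)^{1-r}.$$

Theorem 1 of Golubev and Nussbaum (1990) states that

$$\liminf_n\Delta_n\ge\Delta^*(\sigma^2),\tag{1.5}$$

provided (1.4) holds and

$$\tau_n/\varepsilon_n\to\infty.\tag{1.6}$$

To dispense with (1.6), consider two Gaussian observations on a circle of length $T$:

$$dY=F\,dx+\sigma\,dW_1,\qquad dZ=(\sqrt J\,F+h)\,dx+dW_2.\tag{1.7}$$

Here $W_1,W_2$ are independent Wiener processes, $F$ is a periodic function of class $W_2^m$, and $h$ is a measurable nuisance function with $|h|\le a$. For $a=\infty$ we agree that $Z$ is not observed. Define the *effective variance*

$$v(a)=\lim_{T\to\infty}\frac1{\kappa T}\inf_{\hat F}\sup_{F,h}\big\{E\|\hat F-F\|^2-\|D^mF\|^2\big\},\qquad \kappa=\frac{2m^2}{\pi(m+1)(2m+1)}.\tag{1.8}$$

The limit exists by Lemma 1 below, and the function $v$ depends only on $m$, $\sigma^2$ and $J$.

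**THEOREM 1.** *In the model* (1.1), (1.2), *assume* (1.4) *and let $\tau_n/\varepsilon_n\to t\in[0,\infty]$. Then $\Delta_n$ converges to*

$$\Delta(t)=\inf_{B>0}\Big\{PB^{-2m}+\kappa B\int_0^1\frac{v\big(2t\sqrt{g(x)/B}\big)}{g(x)}\,dx\Big\}.\tag{1.9}$$

If $v$ is replaced by a constant, (1.9) reduces to $\Delta^*(v)$. The next result describes the actual function.

**THEOREM 2.** *Let $\sigma^2>0$, $J\ge0$ and $I=\sigma^{-2}+J$. The function $v$ is continuous and nondecreasing on $[0,\infty]$, with $v(0)=1/I$ and $v(\infty)=\sigma^2$. If $J>0$, then $1/I<v(a)<\sigma^2$ for $0<a<\infty$, and*

$$v'(0)=\Big(\frac{12(m+1)(2m+1)}{m(3m+1)(4m+1)}\cdot\frac J{I^3}\Big)^{1/2}.\tag{1.10}$$

*Moreover, for $J>0$ and $a\to\infty$,*

$$\sigma^2-v(a)\asymp a^{-2(m+1)/(m-1)}\quad(m\ge2),\qquad -\log(\sigma^2-v(a))\asymp a\quad(m=1).\tag{1.11}$$

**COROLLARY.** *Let $Q_0$ be nonnormal and fulfill* (1.4). *Then* (1.5) *holds if and only if* (1.6) *does. For $0<t<\infty$,*

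$$\Delta^*(1/I)=\Delta(0)<\Delta(t)<\Delta(\infty)=\Delta^*(\sigma^2).$$

*As $t\to\infty$, the difference $\Delta(\infty)-\Delta(t)$ obeys* (1.11) *with $t$ in place of $a$. At zero,*

$$\Delta'(0)=2\kappa\,v'(0)\,\big(2mPI/(\kappa d)\big)^{r/2}\int_0^1g^{-1/2}.$$

REMARK 1. An estimator linear in the $y_i$ has the same risk under $Q_0$ as under $N(0,\sigma^2)$, so it cannot improve on $\Delta^*(\sigma^2)$. In the setting of the Corollary, no linear estimator is therefore asymptotically minimax when $t<\infty$.

REMARK 2. We have no closed form for $v(a)$ when $J>0$ and $0<a<\infty$. The constraint on $h$ is pointwise, because (1.2) restricts each error distribution separately, and so the parameter set in (1.7) is not an ellipsoid. Adaptation to unknown $m$, $P$, $Q_0$ or $\tau_n$ is not addressed.

The two endpoint constants are known. The Fisher information bound for a given distribution is due to Golubev (1984). Efromovich (1996) obtained sharp results for general regular conditional densities, and Grama and Nussbaum (2002) proved a corresponding asymptotic equivalence. Adaptive attainment of variance-type bounds was studied by Golubev and Nussbaum (1992) and, for heteroscedastic noise, by Galtchouk and Pergamenshchikov (2008). Allard (2025) treats remainder terms in the Gaussian case. Problems resembling (1.7), where an unbiased observation is combined with a possibly biased one, were studied in finite dimensions by Bickel (1984) and by Armstrong, Kline and Sun (2024). Zhou (2026) finds a transition in the rate of convergence when $f$ lies near a given predictor. We know of no earlier evaluation of (1.3) for $0<t<\infty$, nor of a proof that (1.6) is necessary.

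Section 2 explains the model (1.7) and collects tools for lower bounds. Section 3 introduces the filters used for upper bounds. Section 4 treats centers violating (1.4). The proofs are completed in Section 5, with a minimax identity deferred to the Appendix.

We write $\mathcal E(F)=\|D^mF\|^2$ and call this the energy of $F$. The symbol $E_0$ denotes expectation under $Q_0$, and $\zeta$ is a standard normal variable. Positive constants $c,C$ may change from line to line, and $\asymp$ means that the ratio lies between two such constants. Randomized estimators are allowed; by Jensen's inequality this changes no minimax value.

## 2. Some background on the Gaussian model.

Under (1.4), $Q_0$ has a density $q$ with $\sqrt q\in W_2^1(\mathbb R)$. The score $\ell=-q'/q$ satisfies $E_0\ell=0$ and $E_0\xi\ell=1$. Hence

$$\ell(\xi)=\xi/\sigma^2+\sqrt J\,e(\xi),\tag{2.1}$$

where $e$ is a unit vector of $L_2(Q_0)$ orthogonal to $1$ and $\xi$ (any such vector if $J=0$). The processes $Y$ and $Z$ correspond to these two components. The first statistic, $\xi$, has mean zero throughout $\mathbb Q_n$. The mean of the second can be moved, to an extent limited by the Cauchy–Schwarz inequality

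$$|E_Q\phi-E_{Q'}\phi|\le H(Q,Q')\big((E_Q\phi^2)^{1/2}+(E_{Q'}\phi^2)^{1/2}\big).\tag{2.2}$$

This is the origin of $h$ and of the factor 2 in (1.9).

A bounded even real function $k(u)$ acts on the circle as a *multiplier*: it multiplies the Fourier coefficient at frequency $u\in(2\pi/T)\mathbb Z$ by $k(u)$. For continuous $k$ of compact support, $kY$ denotes the smooth function obtained by applying $k$ to $dY$, and

$$T^{-1}\operatorname{tr}k\to[k]:=(2\pi)^{-1}\int_{\mathbb R}k.$$

Pinsker's filter and the associated prior spectrum are

$$b(u)=(1-|u|^m)_+,\qquad \beta=b/(1-b).$$

Integration gives

$$[b^2]=\kappa,\qquad \kappa_1:=[b^3(1-b)]=\frac{6m^3}{\pi(m+1)(2m+1)(3m+1)(4m+1)}.\tag{2.3}$$

For $0<\delta<1$, call a continuous even function $\bar\beta$ a *$\delta$-truncation* if it equals $\beta$ for $|u|\ge\delta$ and lies between $\beta(\delta)$ and $\beta(u)$ for $|u|<\delta$. An example is $\beta_\delta(u)=\beta(\max(|u|,\delta))$. Every $\delta$-truncation satisfies

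$$\big[\bar\beta/(1+\bar\beta)-u^{2m}\bar\beta\big]\ge\kappa-\delta^{m+1}.\tag{2.4}$$

Indeed, the integrand equals $b^2$ for $|u|\ge\delta$ and is at least $1-2\delta^m$ elsewhere.

Lower bounds on $v$ will come from the van Trees inequality, whose use for Pinsker's bound is due to Gill and Levit (1995) and Belitser and Levit (1995). For a smooth parametric model and a smooth prior density vanishing at the boundary of its support, it bounds the Bayes error matrix below by the inverse of the sum of the prior information and the averaged Fisher information.

Let $F=\Psi\theta=\sum\theta_j\psi_j$ be a finite sum of trigonometric polynomials. Suppose that the $\theta_j$ are independent, with such densities, each of Fisher information 1. Let $h$ be a smooth function of $\theta$, and suppose that the averaged information in (1.7) is $\Psi^*M\Psi$. If $M\ge0$ and $S=\Psi\Psi^*$ are multipliers, then every estimator has Bayes risk

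$$E\|\hat F-F\|^2\ge\operatorname{tr}\Psi(1+\Psi^*M\Psi)^{-1}\Psi^*=\operatorname{tr}\frac S{1+SM}.\tag{2.5}$$

The $\psi_j$ need not be linearly independent, since the projection of $\hat F$ on their span can always be written as $\Psi\hat\theta$.

## 3. Attainability.

**3.1.** Two combinations of $Y$ and $Z$ are of interest. Both have the form $dX=(F+\tilde h)\,dx+\rho\,dW$:

$$X=Y,\qquad \tilde h=0,\qquad \rho^2=\sigma^2;\tag{3.1a}$$

$$X=(Y/\sigma^2+\sqrt J\,Z)/I,\qquad \tilde h=\sqrt J\,h/I,\qquad\rho^2=1/I.\tag{3.1b}$$

The linear filter $bX$ has risk

$$E\|bX-F\|^2=\|(1-b)F-b\tilde h\|^2+\rho^2\operatorname{tr}b^2.\tag{3.2}$$

Since $\|(1-b)F\|^2\le\mathcal E(F)$, we obtain $v(\infty)\le\sigma^2$ and $v(0)\le1/I$.

**3.2.** For intermediate $a$ we add a nonlinear term. Let $\tilde k$ be a continuous multiplier of compact support, $k=(1-b)\tilde k$, and $G$ a Lipschitz function. For $\eta>0$ put

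$$\hat F=bX+\eta\,\tilde k\,G(kX),\qquad \varsigma^2=\rho^2T^{-1}\operatorname{tr}(k\tilde k).$$

We have $\tilde k(bX-F)=\rho\tilde kW+\tilde k\tilde h-kX$. The covariance of $\rho\tilde kW(x)$ and $kX(x)$ is $\varsigma^2$. Gaussian integration by parts, as in Stein (1981), therefore gives

$$\begin{aligned}E\|\hat F-F\|^2={}&E\|bX-F\|^2+2\eta\int_0^T E\{\varsigma^2G'(kX)-kX\,G(kX)\}\,dx\\&+2\eta\,E\big(\tilde k\tilde h,G(kX)\big)+\eta^2E\|\tilde kG(kX)\|^2.\end{aligned}\tag{3.3}$$

Here $G$ may also depend on $x$ and on observations independent of $X$. We shall take for $G$ the solution of Stein's equation

$$\varsigma^2G'(y)-yG(y)=w(y)-Ew(\varsigma\zeta).\tag{3.4}$$

For bounded $w$ there is a solution with $|G|\le C\|w\|_\infty/\varsigma$ and $|G'|\le C\|w\|_\infty/\varsigma^2$, where $C$ is absolute [Chen, Goldstein and Shao (2011), Lemma 2.4]. For $w(y)=y^2$ a solution is $G(y)=-y$.

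**3.3.** These filters yield the upper bounds in Theorem 2. The value (1.9) itself is attained by dividing $[0,1]$ into blocks and minimizing, on each block, the maximum of risk minus a multiple of the energy. The analogs of $Y$ and $Z$ on a block are partial sums of residuals and of transformed residuals; see Lemma 2.

## 4. Nonregular centers.

When (1.4) fails, a larger neighborhood can be needed to hide a shift of size $\varepsilon_n$.

**THEOREM 3.** *In the model* (1.1), (1.2), *suppose that $H(Q_{0s},Q_0)\asymp|s|^\alpha$ as $s\to0$, for some $0<\alpha<1$. Then* (1.5) *holds if and only if*

$$\tau_n/\varepsilon_n^\alpha\to\infty.$$

*In that case $\Delta_n\to\Delta^*(\sigma^2)$.*

Centered uniform and exponential distributions have $\alpha=1/2$, and the condition reads $\tau_nn^{m/(4m+2)}\to\infty$. In particular, (1.6) alone does not imply (1.5).

## 5. Proofs.

**5.1. *Analytic preliminaries.*** Consider (1.7) on $[0,T]$, with both noise terms multiplied by $p^{-1/2}$, $p>0$. For $\lambda>0$, call $E\|\hat F-F\|^2-\lambda\mathcal E(F)$ the *penalized risk*. We use three minimax values of it, all functions of $(\lambda,p,a)$.

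- For $V_T^-$, the function $F$ ranges over $\mathring W_2^m$, the subspace of $W_2^m(0,T)$ where derivatives of order less than $m$ vanish at both ends.
- For $V_T$, it ranges over the periodic functions.
- For $V_T^+$, it ranges over all of $W_2^m(0,T)$, and estimators are required to be *equivariant*. This means that adding $R\,dx$ to $dY$ and $\sqrt JR\,dx$ to $dZ$, for a polynomial $R$ of degree less than $m$, adds $R$ to the estimate.

Clearly $0\le V_T^-\le V_T\le V_T^+$. The comparison is modeled on Dirichlet–Neumann bracketing in spectral theory. Each value is nonincreasing in $p$, since noise can be added.

We need a crude equivariant estimator $\tilde F$: the least squares fit to $dY$ by piecewise polynomials of degree less than $m$ on equal cells. For cells of length $l$, Taylor's formula bounds its squared bias by $Cl^{2m}\mathcal E(F)$, and each cell contributes $m\sigma^2/p$ to its variance. Thus for any $\eta>0$ and $T\ge1$ the cells can be chosen so that

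$$\|E\tilde F-F\|^2\le\eta\,\mathcal E(F),\qquad E\|\tilde F-E\tilde F\|^2\le C_\eta T/p.\tag{5.1}$$

In particular $V_T^+\le C_\lambda T/p$ for $T\ge1$.

**LEMMA 1.** *For $a\in[0,\infty]$, the ratios $V_T^-/T$, $V_T/T$ and $V_T^+/T$ have a common limit $\Phi(\lambda,p,a)$ as $T\to\infty$. It is convex in $\lambda$, and*

$$\Phi(B^{-2m},p,a)=\kappa Bp^{-1}v\big(a\sqrt{p/B}\big).\tag{5.2}$$

PROOF. Estimating separately on adjacent intervals shows that $V_T^+$ is subadditive in $T$. It is locally bounded, so $V_T^+/T$ has a limit $\Phi$. Convex combinations of estimators show that $V_T^+$ is convex in $\lambda$. Hence $\Phi$ is convex and continuous in $\lambda>0$.

Let $T\ge2$ and $L=\lfloor\sqrt T\rfloor$. We turn an estimator for the problem $V_T^-$ into an equivariant one on $[0,T+L+1]$. Draw $j$ uniformly from $\{1,\dots,L\}$ and put $A=[j,j+T]$. Let $\mathcal E_j$ be the energy of $F$ within distance 1 of the endpoints of $A$. Then $\sum_j\mathcal E_j\le4\mathcal E(F)$.

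On each of the two unit intervals adjoining $A$ from outside, fit a polynomial of degree less than $m$ to $dY$. This estimates the derivatives of $F$ of order less than $m$ at the endpoints of $A$. The vector $\delta$ of errors satisfies $E|\delta|^2\le C(1+\mathcal E_j)$. Let $R$ and $\hat R$ be the polynomials of degree less than $2m$ which interpolate the true and the estimated derivatives, respectively.

Such polynomials are orthogonal to $\mathring W_2^m(A)$ for the energy form on $A$. They therefore minimize the energy for given boundary values. Comparison with a function supported near the endpoints gives $\mathcal E_A(R-\hat R)\le C|\delta|^2$, with $C$ independent of $T$. It follows that

$$\mathcal E_A(F-\hat R)\le\mathcal E(F)+C|\delta|^2,\qquad \mathcal E_A(\hat R)\le2\mathcal E(F)+C|\delta|^2.$$

Since $D^m\hat R$ is a polynomial of degree less than $m$, the energy of $\hat R$ on a unit subinterval of $A$ is at most $C\mathcal E_A(\hat R)/T$.

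Take a smooth function $0\le\chi\le1$ which vanishes near the endpoints of $A$, equals 1 on $[j+1,j+T-1]$, and has derivatives bounded independently of $T$. Put $F^\circ=\chi(F-\hat R)\in\mathring W_2^m(A)$. On the two outermost unit intervals of $A$, Taylor's formula bounds the energy of $F^\circ$ by $C(|\delta|^2+\mathcal E_j+\mathcal E_A(\hat R)/T)$. Averaging over $\delta$ and $j$, we get

$$E\,\mathcal E_A(F^\circ)\le(1+C/L)\,\mathcal E(F)+C.$$

With new independent Wiener processes $W_1',W_2'$, form on $A$ the observations

$$\chi(dY-\hat R\,dx)+\sigma\sqrt{(1-\chi^2)/p}\;dW_1',\qquad \chi(dZ-\sqrt J\hat R\,dx)+\sqrt{(1-\chi^2)/p}\;dW_2'.$$

Given $j$ and $\hat R$, they follow the Gaussian model with parameter $(F^\circ,\chi h)$, and $|\chi h|\le a$. Let $\hat F^\circ$ be nearly minimax for $V_T^-$. Estimate $F$ by $\hat R+\hat F^\circ$ on $[j+1,j+T-1]$, and by the estimator (5.1) on the two remaining intervals. The result is equivariant, and hence

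$$V^+_{T+L+1}\big(\lambda(1+C/L)+\eta,\,p,\,a\big)\le V_T^-(\lambda,p,a)+O(L)$$

for fixed $\lambda,p,\eta$. Thus $\Phi(\lambda+2\eta,p,a)\le\liminf V_T^-/T$. Letting $\eta\to0$ shows that the three limits agree.

Finally, substitute $F(x)=\sqrt{B/p}\,F_1(Bx)$, and likewise for $h$. This gives $V_T(B^{-2m},p,a)=p^{-1}V_{BT}(1,1,a\sqrt{p/B})$, which implies (5.2). □

**5.2. *Local regression models.*** Fix $T\ge1$. Put $K=\lfloor n^r/T\rfloor$, $N=KT$ and $\varepsilon=N^{-m}$, so that $\varepsilon/\varepsilon_n\to1$. With $z_i=Nx_i$ and $F(z)=f(z/N)/\varepsilon$ we have $y_i=\varepsilon F(z_i)+\xi_i$, and

$$\|D^mf\|^2=N^{-1}\int_0^N(D^mF)^2,\qquad \varepsilon^{-2}\|\hat f-f\|^2=N^{-1}\int_0^N(\hat F-F)^2.\tag{5.3}$$

Divide $(0,N]$ into $K$ blocks of length $T$. For $x\in(0,1]$, the *block at $x$* is the one with number $\lceil xK\rceil$, translated to $(0,T]$. Let $\mu_n$ give mass $\varepsilon^2$ to each of its design points. By (1.1),

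$$\mu_n(0,z]\to g(x)z\quad\text{uniformly in }x\text{ and }z.\tag{5.4}$$

Let $U_n(x,\lambda)$ be the minimax penalized risk in this block, over $F\in W_2^m(0,T)$ and $Q_i\in\mathbb Q_n$.

**LEMMA 2.** *$U_n(x,\lambda)$ is bounded uniformly in $x$ and large $n$. The inequality*

$$\limsup_nU_n(x,\lambda)\le V_T^+(\lambda,g(x),a)$$

*holds with $a=2t$ under the assumptions of Theorem* 1. *With $a=\infty$ it holds for any $\tau_n\to0$, without* (1.4).

PROOF. Put $p=g(x)$. Let $\tilde F_n$ be the piecewise polynomial least squares fit to the $y_i/\varepsilon$. By (5.4) the Gram matrices converge, so $\tilde F_n$ also obeys bounds of the form (5.1) for large $n$. Moreover $E\|\tilde F_n-E\tilde F_n\|^4$ is bounded. Choose the cells so that both $\tilde F$ and $\tilde F_n$ have squared bias at most $\lambda\mathcal E(F)/20$. This proves the first assertion.

For the inequality we treat $a=2t<\infty$. The case $a=\infty$ follows by deleting everything that refers to $Z$ and $h$.

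*Step 1: truncation.* In the Gaussian model, take an equivariant estimator with penalized risk at most $V_T^++\eta$. Project it on the $L_2$ ball of radius $A$ around $\tilde F$. Write $D=\|E\tilde F-F\|$ and $\Omega=\|\tilde F-E\tilde F\|$. The law of $\Omega$ does not depend on the parameter.

If $D\le A/2$, projection can increase the loss only when $\Omega>A/2$, and the loss is then at most $16\Omega^2$. If $D>A/2$, the loss is at most $18D^2+2\Omega^2$ and the penalty is at least $20D^2$. So for large $A$ the projected estimator has penalized risk at most $V_T^++2\eta$ everywhere.

Let $\hat R$ be the least squares polynomial of degree less than $m$ fitted to $dY$ on $[0,T]$. By equivariance the projected estimator has the form $\tilde F+\Gamma(Y^\circ,Z^\circ)$, where $\|\Gamma\|\le A$ and

$$Y^\circ(z)=Y(z)-\int_0^z\hat R,\qquad Z^\circ(z)=Z(z)-\sqrt J\int_0^z\hat R.$$

By the bias bound, there is a constant $\mathcal E_*$ such that any estimator within distance $A$ of $\tilde F$, or of $\tilde F_n$, has negative penalized risk when $\mathcal E(F)>\mathcal E_*$.

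*Step 2: reduction to a continuous rule.* Let $\Theta$ consist of the pairs $(F,h)$ with $|h|\le a$, $\mathcal E(F)\le\mathcal E_*$, and $F$ orthogonal to the polynomials of degree less than $m$. It is compact and metrizable for uniform convergence of $F$ and weak $L_2$ convergence of $h$. Let $\mathcal C$ be the convex set of maps $\Gamma$, bounded in norm by $A$, which are continuous functions of finitely many values of $(Y^\circ,Z^\circ)$. For $\Gamma\in\mathcal C$ the penalized risk is upper semicontinuous on $\Theta$.

For any prior on $\Theta$, the rule of Step 1 can be approximated by members of $\mathcal C$ in mean square under the mixture distribution. So the infimum over $\mathcal C$ of the averaged penalized risk is at most $V_T^++2\eta$. This average is convex in $\Gamma$, and it is affine and upper semicontinuous on the compact convex set of priors. Under these conditions infimum and maximum may be interchanged [Fan (1953)]. We obtain a $\Gamma\in\mathcal C$ with penalized risk at most $V_T^++3\eta$ on all of $\Theta$.

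*Step 3: passage to regression.* Choose $\psi_n\in C^2$ with $E_0\psi_n=0$ and $\psi_n\to e$ in $L_2(Q_0)$. Let the convergence be so slow that $\psi_n,\psi_n',\psi_n''$ are bounded by $\varepsilon^{-1/4}$. Then $E_0\psi_n'=E_0\psi_n\ell\to\sqrt J$. Since $\tau_n=O(\varepsilon)$, inequality (2.2) gives, uniformly over $Q\in\mathbb Q_n$,

$$\begin{gathered}E_Q\xi^2\to\sigma^2,\qquad E_Q\psi_n^2\to1,\qquad E_Q\xi\psi_n\to0,\\ E_Q\psi_n'\to\sqrt J,\qquad |E_Q\psi_n|\le(a+o(1))\varepsilon.\end{gathered}\tag{5.5}$$

The first of these relations needs only $\tau_n\to0$.

Let $\hat R_n$ be the least squares polynomial of degree less than $m$ for the $y_i/\varepsilon$. Put $\hat\xi_i=y_i-\varepsilon\hat R_n(z_i)$ and

$$Y_n^\circ(z)=\frac\varepsilon p\sum_{z_i\le z}\hat\xi_i,\qquad Z_n^\circ(z)=\frac\varepsilon p\sum_{z_i\le z}\psi_n(\hat\xi_i).$$

Our estimator is $\tilde F_n+\Gamma(Y_n^\circ,Z_n^\circ)$. By equivariance and the choice of $\mathcal E_*$, it suffices to bound its penalized risk along an arbitrary sequence of functions $F_n$ as in $\Theta$, with arbitrary error distributions from $\mathbb Q_n$. By compactness and (5.5), we may pass to a subsequence along which $F_n\to F$ uniformly and

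$$\frac\varepsilon p\sum_{z_i\le z}E\psi_n(\xi_i)\to\int_0^zh\quad\text{for all }z,\qquad (F,h)\in\Theta.$$

The coefficients of $\hat R_n$ are $O_P(1)$. Expand $\psi_n(\hat\xi_i)$ around $\xi_i$. The second order terms contribute $O_P(\varepsilon^{3/4})$ to $Z_n^\circ(z)$. In the first order terms, apply Chebyshev's inequality separately to $F_n$ and to each monomial of $\hat R_n$. This gives

$$Z_n^\circ(z)=\frac\varepsilon p\sum_{z_i\le z}\psi_n(\xi_i)+\sqrt J\int_0^z(F-\hat R_n)+o_P(1).$$

By (5.4), (5.5) and Lyapunov's theorem, $\tilde F_n$, $\hat R_n$ and the required values of $(Y_n^\circ,Z_n^\circ)$ converge jointly in law to their Gaussian counterparts under $(F,h)$. The losses are uniformly integrable, and $\mathcal E(F)\le\liminf\mathcal E(F_n)$. The upper limit of the penalized risk is thus at most $V_T^++3\eta$. □

For the lower bound we follow the scheme of Golubev and Nussbaum (1990): boundary conditions on each block, finitely supported priors, and tilted error distributions. The tilt used below for $a=\infty$ is theirs.

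Call a prior $\nu$ on pairs $(F,h)$ *simple* if it has finite support and, at each support point, $F\in\mathring W_2^m$, $h$ is continuous, and either $h=0$ or $\sup|h|<a$. For $a=\infty$, omit $h$. Let $\mathcal B(\nu,p)$ be the Bayes risk for the loss $\|\hat F-F\|^2$ in the Gaussian model. It is concave in $\nu$ and continuous in $p$.

**LEMMA 3.** *Assume either the conditions of Theorem* 1 *with $a=2t<\infty$, or that $a=\infty$ and*

$$\varepsilon+\sup_{|s|\le C\varepsilon}H(Q_{0s},Q_0)=o(\tau_n)\quad\text{for every }C.\tag{5.6}$$

*Let $\nu$ be simple. For large $n$, error distributions from $\mathbb Q_n$ can be assigned to its support points, in all blocks, so that for each $x$ the Bayes risk in the block at $x$ has lower limit at least $\mathcal B(\nu,g(x))$.*

PROOF. Let $a<\infty$. Choose bounded functions $e_n$ orthogonal to $1$ and $\xi$, with $e_n\to e$ in $L_2(Q_0)$ and $\varepsilon\|e_n\|_\infty\to0$. Put

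$$dQ_i=(1+\varepsilon h(z_i)e_n)\,dQ_0.$$

The mean is zero, the fourth moment tends to $E_0\xi^4$, and $H(Q_i,Q_0)=\frac12\varepsilon|h(z_i)|(1+o(1))$. Hence $Q_i\in\mathbb Q_n$ for large $n$. By (2.1), the square root of the density of $y_i$ is, uniformly in $i$,

$$\sqrt q\,(1+\varepsilon s_i/2)+o(\varepsilon)\ \text{ in }L_2(\mathbb R),\qquad s_i(y)=F(z_i)y/\sigma^2+(\sqrt JF+h)(z_i)\,e(y).\tag{5.7}$$

For $a=\infty$, choose bounded $\phi_n\to\xi/\sigma^2$ in $L_2(Q_0)$ with $E_0\phi_n=0$, $E_0\xi\phi_n=1$ and $\varepsilon\|\phi_n\|_\infty\to0$. Give $y_i$ the law $(1+\varepsilon F(z_i)\phi_n)\,dQ_0$. Then $y_i-\varepsilon F(z_i)$ has mean zero and fourth moment tending to $E_0\xi^4$. Its law belongs to $\mathbb Q_n$ by (5.6) and the triangle inequality. Relation (5.7) holds without the term in $e$.

In either case, the standard likelihood expansion under differentiability in quadratic mean applies [Le Cam (1986)]. Under independent sampling from $Q_0$, the log likelihood ratio of a support point is

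$$\varepsilon\sum s_i(y_i)-\tfrac12\varepsilon^2\sum E_0s_i^2+o_P(1).$$

By (5.4) and the central limit theorem, the likelihood ratios $L_\theta$ of the support points $\theta$ converge jointly in law to those of the Gaussian model with respect to $(F,h)=(0,0)$. The Bayes risk is at least the expectation, under the reference law, of

$$\min_{F'}\sum_\theta\nu(\theta)L_\theta\|F'-F_\theta\|^2,$$

with equality in the Gaussian model. This is a continuous nonnegative function of $(L_\theta)$, so Fatou's lemma completes the proof. □

**5.3. *Main argument of proof.***

PROOF OF THEOREM 1. Put $a=2t$. By (5.2),

$$\Delta(t)=\inf_{\lambda>0}\Big\{\lambda P+\int_0^1\Phi(\lambda,g(x),a)\,dx\Big\}.\tag{5.8}$$

Use on each block an estimator which nearly attains $U_n$. Then (5.3) gives

$$\Delta_n\le(1+o(1))\Big(\lambda P+T^{-1}\int_0^1U_n(x,\lambda)\,dx\Big).$$

Apply Lemma 2 and Fatou's lemma. Then let $T\to\infty$, using Lemma 1 and dominated convergence. This shows $\limsup\Delta_n\le\Delta(t)$.

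For the converse, note that (5.6) holds when $t=\infty$. Consider families $(\nu_x)$ of simple priors which are constant on each member of a finite partition of $[0,1]$ into intervals. Put

$$\bar{\mathcal B}=T^{-1}\int_0^1\mathcal B(\nu_x,g(x))\,dx,\qquad \bar{\mathcal E}=T^{-1}\int_0^1\!\!\int\mathcal E(F)\,d\nu_x\,dx.$$

Suppose $\bar{\mathcal E}<P$. Draw the parameters independently over blocks, using $\nu_{j/K}$ on block $j$, and assign error distributions by Lemma 3. The boundary conditions ensure $f\in W_2^m$. By (5.3) and Chebyshev's inequality, $f\in W_2^m(P)$ with probability tending to 1.

The functions $F$ are uniformly bounded, so estimators may be truncated at the same bound. The normalized loss is then bounded, and the event $f\notin W_2^m(P)$ contributes $o(1)$ to the Bayes risk. That risk is a sum over blocks. Lemma 3 and Fatou's lemma yield

$$\liminf\Delta_n\ge L_T(P):=\sup\{\bar{\mathcal B};\ \bar{\mathcal E}<P\}.$$

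Mixing priors shows that $L_T$ is concave on $(0,\infty)$. It is also finite and nondecreasing. Let $\lambda_T\ge0$ be a supergradient at $P$. Every family then satisfies

$$\bar{\mathcal B}-\lambda\bar{\mathcal E}\le L_T(P)-\lambda_TP\qquad\text{for all }\lambda>\lambda_T.\tag{5.9}$$

The prior concentrated at zero gives $\lambda_TP\le L_T(P)\le\Delta(t)$. Thus $\lambda_T$ is bounded in $T$.

By Theorem A1, $x\mapsto V_T^-(\lambda,g(x),a)$ is the supremum of the continuous functions $\mathcal B(\nu,g(x))-\lambda\int\mathcal E\,d\nu$. It is therefore the supremum of countably many of them, and its integral is approximated by that of a finite maximum. By uniform continuity, such a maximum is nearly attained by a choice of $\nu$ which is constant on short intervals. Hence (5.9) implies

$$\liminf\Delta_n\ge\lambda_TP+T^{-1}\int_0^1V_T^-(\lambda,g(x),a)\,dx,\qquad\lambda>\lambda_T.$$

Let $T\to\infty$ along a sequence with $\lambda_T\to\lambda_*$. For $\lambda>\lambda_*$, Lemma 1 and (5.8) give $\liminf\Delta_n\ge\Delta(t)-(\lambda-\lambda_*)P$. Now let $\lambda\downarrow\lambda_*$. □

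**5.4. *The effective variance.***

PROOF OF THEOREM 2. Monotonicity is clear. Continuity on $(0,\infty)$ follows from (5.2) and the continuity of $\Phi$ in $\lambda$. The strict inequalities and continuity at the endpoints will follow from (b)–(e) below. Constants may depend on $m,\sigma^2,J$.

*(a) Gaussian priors and the endpoints.* Let $F$ be stationary Gaussian, with a continuous, compactly supported covariance multiplier $S$. Put $h=-s(kF)$, where $k$ is a continuous multiplier and $s$ is a smooth function with bounded derivatives and $|s|\le a$. The derivative of the drift of $Z$ with respect to $F$ is the operator $\sqrt J-s'(kF)k$. By stationarity, the averaged information is a multiplier. Letting $T\to\infty$ in (2.5), we obtain

$$\kappa v(a)\ge\Big[\frac S{1+SM}-u^{2m}S\Big],\qquad M=\sigma^{-2}+E\Big(\sqrt J-s'\big([k^2S]^{1/2}\zeta\big)\,k(u)\Big)^2.\tag{5.10}$$

For $s=0$ we have $M=I$. Taking $S=\beta_\delta/I$ and using (2.4) gives $v(0)\ge1/I$. If $Z$ is not observed, then $M=\sigma^{-2}$, and likewise $v(\infty)\ge\sigma^2$. Together with Section 3.1, this settles the endpoints and the case $J=0$. Assume $J>0$ from now on.

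*(b) Lower bound for small $a$.* In (5.10) take $S=\beta_\delta/I$, $k=b(1-b)$ and $s=as_0$ with $|s_0|\le1$. As $\delta\to0$, $[k^2S]\to\varsigma_0^2:=\kappa_1/I$. Therefore

$$\kappa v(a)\ge\Big[\frac b{I+b(M-I)}-\frac{b(1-b)}I\Big]=\frac\kappa I+\frac{2a\sqrt J\,\kappa_1}{I^2}\,Es_0'(\varsigma_0\zeta)+O(a^2).$$

Here $Es_0'(\varsigma_0\zeta)=E\zeta s_0(\varsigma_0\zeta)/\varsigma_0$. Letting $s_0$ approximate the sign function, we get

$$\liminf_{a\to0}\ \kappa\,\frac{v(a)-1/I}a\ge\frac{2\sqrt J}I\,\varsigma_0\sqrt{2/\pi}.\tag{5.11}$$

*(c) Upper bound for small $a$.* Use (3.3) with $X$ from (3.1b), $\tilde k=b$, $k=b(1-b)$ and $\eta=\sqrt Ja/I$. Thus $|\tilde h|\le\eta$. Put $y=k(F+\tilde h)$. By (3.2),

$$E\|bX-F\|^2-\mathcal E(F)\le I^{-1}\operatorname{tr}b^2+2\eta\int_0^T|y|+3\eta^2T.$$

The variable $kX(x)$ is normal with mean $y(x)$ and variance $\varsigma_1^2=(IT)^{-1}\operatorname{tr}k^2$. Both $\varsigma$ and $\varsigma_1$ have positive limits as $T\to\infty$, and $\varsigma_2^2:=\varsigma^2-\varsigma_1^2\to\varsigma_0^2$.

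Fix $\delta>0$. Extend $|z|$ periodically from $[-1/\delta,1/\delta]$, and approximate the extension from above, within $\delta$, by a trigonometric polynomial. Adding $2\delta z^2$ gives a function $\varphi$ with

$$|z|+\delta z^2\le\varphi(z)\le|z|+2\delta z^2+\delta.$$

Termwise deconvolution gives a function $\tilde\varphi$, again $2\delta z^2$ plus a trigonometric polynomial, with $E\tilde\varphi(z+\varsigma_1\zeta)=\varphi(z)$. Let $G$ solve (3.4) for $w=-\tilde\varphi$. It is Lipschitz, and $|G(z)|\le C_\delta(1+|z|)$ uniformly for large $T$. The integrand in (3.3) equals $E\varphi(\varsigma_2\zeta)-\varphi(y(x))$. So the penalized risk is at most

$$I^{-1}\operatorname{tr}b^2+2\eta T\,E\varphi(\varsigma_2\zeta)+\int_0^T\big\{2\eta(|y|-\varphi(y))+C_\delta\eta^2(1+y^2)\big\}\,dx.$$

Once $C_\delta\eta\le2\delta$, the last integrand is at most $C_\delta\eta^2$. Hence

$$\kappa v(a)\le\kappa/I+2\eta\,E\varphi(\varsigma_0\zeta)+C_\delta\eta^2.$$

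Let $a\to0$ and then $\delta\to0$. The resulting bound matches (5.11), and (2.3) turns the common value into (1.10).

*(d) Upper bound for arbitrary finite $a$.* Fix a smooth even function $\vartheta$, nondecreasing on $[0,\infty)$, equal to $0$ on $[0,1/2]$ and to $\pi/2$ on $[1,\infty)$. Put $\omega=\cos\vartheta$ and $\bar\omega=\sin\vartheta$. For $\delta\le1/4$, use (3.3) with $X=Y$ and

$$k(u)=\omega(u)-\omega(u/\delta),\qquad \tilde k(u)=k(u)|u|^{-m}\le(2/\delta)^m.$$

The limit of $\varsigma^2$ is $\sigma^2[k^2|u|^{-m}]$. It is of order $\delta^{1-m}$ for $m\ge2$ and of order $\log(1/\delta)$ for $m=1$.

The convolution kernel of $k$ has $L_1$ norm bounded uniformly in $\delta$ and $T$. So there is a constant $C_0$ such that, for large $T$, the normal variable $kY(x)-kZ(x)/\sqrt J$ has mean at most $C_0a$ in absolute value and variance at most $C_0^2$. Put $A=2C_0(a+2)$ and $p_A=\Pr(|\varsigma\zeta|>A)$. If $\varsigma\ge4C_0$, then

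$$\Pr\big(|kY(x)-kZ(x)/\sqrt J|>A\big)\le\Pr(|\zeta|>a+2)\le\tfrac12\Pr\big(|\zeta|>\tfrac12(a+2)\big)\le p_A/2.$$

Recall that $Z$ is independent of $Y$. Let $G$ solve (3.4) for the indicator $w(y)=1\{|y-kZ(x)/\sqrt J|>A\}$. Among intervals of a given length, the centered one has the largest normal probability. Thus $Ew(\varsigma\zeta)\ge p_A$ for every value of $Z$, and the integrand in (3.3) is at most $-p_A/2$. Since $|G|\le C/\varsigma$, the penalized risk is at most

$$\sigma^2\operatorname{tr}b^2-T\big(\eta p_A-C\eta^2\delta^{-2m}\varsigma^{-2}\big).$$

Optimizing over $\eta$ and letting $T\to\infty$ gives

$$\sigma^2-v(a)\ge c\,p_A^2\,\delta^{2m}\varsigma^2.$$

For $m\ge2$, take $\delta=c_1(1+a)^{-2/(m-1)}$, with $c_1$ so small that $\varsigma>A$. Then $p_A\ge c$, and

$$\sigma^2-v(a)\ge c\,\delta^{m+1}\ge c\,(1+a)^{-2(m+1)/(m-1)}.$$

For $m=1$, take $\log(1/\delta)=C_1(1+a)$, with $C_1$ so large that $\varsigma>4C_0$ and $\delta\le1/4$. Then $A^2/\varsigma^2\le C(1+a)$, and hence $\sigma^2-v(a)\ge e^{-C(1+a)}$.

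*(e) Lower bound for large $a$.* Let first $m=1$. In (5.10) take $k=1$ and $S=\sigma^2\beta_\delta$ with $\delta=e^{-a}$, so that $[S]\le Ca$. Choose $s$ with $0\le s'\le\sqrt J$ and $s(z)=\sqrt Jz$ for $\sqrt J|z|\le a/2$. Then $0\le M-\sigma^{-2}\le Ce^{-ca}$. The derivative of $S/(1+SM)$ in $M$ is bounded in absolute value by $\sigma^4$ and vanishes for $|u|>1$. With (2.4), this gives $\sigma^2-v(a)\le Ce^{-ca}$.

For $m\ge2$ we construct a prior under which $\sqrt J|F|\le a$ everywhere. The choice $h=-\sqrt JF$ then makes $Z$ pure noise. We use a dyadic system of the type introduced by Frazier and Jawerth (1985). Let $\delta=2^{-L}$ with $L\ge1$, and define

$$\begin{aligned}\rho_0&=\beta^{1/2}\bar\omega,\\ \rho_j(u)&=\beta(u)^{1/2}\omega(2^{j-1}u)\,\bar\omega(2^ju),\qquad 1\le j\le L,\\ \rho_{L+1}(u)&=\beta(\delta)^{1/2}\omega(2^Lu).\end{aligned}$$

The sum of squares telescopes to the $\delta$-truncation

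$$\bar\beta(u)=\beta(u)\big(1-\omega^2(2^Lu)\big)+\beta(\delta)\,\omega^2(2^Lu).$$

Each $\rho_j$ is supported in $|u|\le2^{1-j}$. For $j\ge2$ the functions $2^{-jm/2}\rho_j(2^{-j}u)$ have uniformly bounded derivatives of each order. The functions $\rho_0,\rho_1$ are smooth apart from at most a square root singularity at $\pm1$. Hence the inverse Fourier transforms satisfy

$$|\check\rho_j(x)|\le C\,2^{j(m/2-1)}(1+2^{-j}|x|)^{-3/2}.$$

Let $T$ be a multiple of $2^{L+1}$. For $1\le l\le2^{-j}T$, let $\psi_{jl}$ be the periodization of $\sigma2^{j/2}\check\rho_j(x-2^jl)$. Then

$$\sum_l|\psi_{jl}(x)|\le C\,2^{j(m-1)/2},\qquad \sum_l\psi_{jl}\otimes\psi_{jl}=\sigma^2\rho_j^2.$$

The second identity is checked in the Fourier basis. Off-diagonal terms vanish on summing over $l$, because the support of $\rho_j$ has diameter less than $2\pi2^{-j}$.

Put $n_j=L+2-j$. Take independent symmetric variables $\theta_{jl}$ with Fisher information 1 and

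$$|\theta_{jl}|\le Cn_j,\qquad E\theta_{jl}^2\le1+2^{-(m+2)n_j}.$$

They are obtained by rescaling the density proportional to $\omega^2(z/R)e^{-z^2/2}$, with $R$ a large multiple of $n_j$. Indeed, its variance and information are both $1+O(e^{-cR^2})$. For $F=\sum\theta_{jl}\psi_{jl}$ we have

$$\sup|F|\le C\sum_jn_j2^{j(m-1)/2}\le C_2\,\delta^{-(m-1)/2}.$$

Choose the largest $L$ for which $\sqrt JC_2\delta^{-(m-1)/2}\le a$. Then $\delta\asymp a^{-2/(m-1)}$, and $h=-\sqrt JF$ is allowed.

Since $[u^{2m}\rho_j^2]\le C2^{-j(m+1)}$, the limiting mean energy per unit length exceeds $\sigma^2[u^{2m}\bar\beta]$ by at most

$$C\sum_j2^{-(m+2)n_j}2^{-j(m+1)}\le C\delta^{m+1}.$$

Apply (2.5) with $S=\sigma^2\bar\beta$ and $M=\sigma^{-2}$, and then (2.4). We obtain $\sigma^2-v(a)\le C\delta^{m+1}$, which completes (1.11). □

PROOF OF THE COROLLARY. Since $1/I\le v\le\sigma^2$, the infimum in (1.9) may be restricted to a compact interval of $(0,\infty)$ which does not depend on $t$. There the argument of $v$ lies between $ct$ and $Ct$. The strict inequalities and the orders as $t\to\infty$ thus follow from Theorem 2.

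For $t=0$ the unique minimizer is $B=(2mPI/(\kappa d))^r$. The expansion $v(a)=1/I+av'(0)+o(a)$ applies uniformly on the compact interval and gives $\Delta'(0)$. Finally, if (1.6) fails, apply Theorem 1 along a subsequence on which $\tau_n/\varepsilon_n$ has a finite limit. □

**5.5. *The nonregular case.***

PROOF OF THEOREM 3. If $\tau_n/\varepsilon_n^\alpha\to\infty$, then (5.6) holds. Lemmas 2 and 3 apply with $a=\infty$, and the argument of Section 5.3 gives $\Delta_n\to\Delta^*(\sigma^2)$.

Otherwise, pass to a subsequence with $\tau_n=O(\varepsilon_n^\alpha)$. We show that the inequality of Lemma 2 holds for the Gaussian model with $J=1$ and some finite $a$ independent of $T,\lambda,x$. The upper bound argument of Section 5.3 and the strict inequality in Theorem 2 then give $\limsup\Delta_n<\Delta^*(\sigma^2)$ along the subsequence.

Only Step 3 of Lemma 2 has to be changed. We build $Z$ from a small part of the sample, using tests between Hellinger balls in the manner of Birgé (1983) and Le Cam (1986).

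Let $l_n=\lceil\log n\rceil$. Set aside two subsamples, with indices $i\equiv0$ and $i\equiv1$ modulo $l_n$. Fit a polynomial $R'$ of degree less than $m$ to the $y_i/\varepsilon$ of the first subsample. For $F$ as in $\Theta$, its coefficients are $O_P(l_n^{1/2})$. Divide the block into $l_n$ equal cells. The functions $F$ in $\Theta$ are uniformly bounded and equicontinuous. So with probability tending to 1, uniformly, each cell has an integer $j_0$ with $|j_0|\le l_n$ and $|F-R'-j_0|\le1$ on that cell. Condition on such an $R'$.

Let $P_j$ be the law of $\xi+\varepsilon j$ under $Q_0$. In a given cell, the variables $y_i-\varepsilon R'(z_i)$ of the second subsample have laws within Hellinger distance $C_1\varepsilon^\alpha$ of $P_{j_0}$. Here $C_1$ does not depend on $T,\lambda,x$. Choose an integer $a$ so large that, for large $n$,

$$H(P_j,P_{j'})\ge10\,C_1\varepsilon^\alpha\quad\text{whenever } |j|,|j'|\le l_n,\ |j-j'|\ge a.$$

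For such a pair put

$$\psi=\frac{dP_j-dP_{j'}}{dP_j+dP_{j'}},\qquad D^2=\int\psi^2\,d(P_j+P_{j'})=E_{P_j}\psi-E_{P_{j'}}\psi\ge H^2(P_j,P_{j'}).$$

If $H(Q,P_j)\le D/10$, then $(E_Q\psi^2)^{1/2}\le1.1D$, because $|\psi|\le1$. By (2.2), $|E_Q\psi-E_{P_j}\psi|\le0.21D^2$. The same holds for $j'$. Decide between $j$ and $j'$ by comparing the cell average of $\psi$ with the midpoint of its two expectations. A cell contains of the order of $\varepsilon^{-2}l_n^{-2}$ observations of the subsample. By Chebyshev's inequality, a test involving $j_0$ rejects it with probability $O(l_n^2\varepsilon^{2-2\alpha})$.

There are $O(l_n^2)$ such tests over all cells. Hence, with probability tending to 1, $j_0$ wins all its tests in every cell. Let $\hat\jmath$ be the smallest index which wins all its tests, or 0 if there is none. Put $\tilde Z=R'+\hat\jmath$ on each cell. This estimator is equivariant, and $\sup|\tilde Z-F|\le a$ with probability tending to 1, uniformly.

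Compute $\tilde F_n$, $\hat R_n$ and $Y_n^\circ$ from the remaining observations, for which (5.4) still holds. With an independent Wiener process $W_2$, put

$$Z_n^\circ(z)=\int_0^z(\tilde Z-\hat R_n)+p^{-1/2}W_2(z).$$

Condition on both subsamples. On the event just described, $h_n=\tilde Z-F$ is a fixed function bounded by $a$. Along any sequence we may assume that $h_n$ converges weakly in $L_2$. The convergence in Step 3 then holds with $J=1$ and gives the same bound on the conditional penalized risk. On the complementary event the conditional risk is bounded, since $\|\Gamma\|\le A$. Its contribution therefore tends to zero. □

## APPENDIX

**A minimax identity.** The following is a version of the classical minimax theorem [Le Cam (1986)]. For quadratic loss it has a short direct proof.

**THEOREM A1.** *For $\lambda,p>0$ and $a\in[0,\infty]$,*

$$V_T^-(\lambda,p,a)=\sup_{\nu\ \mathrm{simple}}\Big\{\mathcal B(\nu,p)-\lambda\int\mathcal E(F)\,d\nu\Big\}.$$

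PROOF. Denote the supremum by $z$. Clearly $z\le V_T^-$. Any $h$ with $|h|\le a$ is an $L_2$ limit of functions allowed in simple priors. The corresponding laws converge in total variation, and Bayes estimators for a finite prior are bounded. So $z$ is also the supremum over all finitely supported priors.

Let $\mathcal H$ be the Hilbert space of $L_2(0,T)$-valued estimators which are square integrable under $\theta_0=(0,0)$. Fix $\eta>0$. For a parameter $\theta$, let $\mathcal K_\theta\subset\mathcal H$ consist of the estimators with penalized risk at most $z+\eta$ at $\theta$. This set is convex. It is closed by Fatou's lemma, since all laws in the model are mutually absolutely continuous. Thus it is weakly closed. The set $\mathcal K_{\theta_0}$ is also bounded, and hence weakly compact.

For finitely many parameters, separation of convex sets in Euclidean space shows that the minimax value equals the largest Bayes value, which is at most $z$. The sets $\mathcal K_\theta$ therefore have the finite intersection property. They have a common element, and so $V_T^-\le z+\eta$. □

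## REFERENCES

ALLARD, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

ARMSTRONG, T. B., KLINE, P. and SUN, L. (2024). Adapting to misspecification. NBER Working Paper 32906.

BELITSER, E. N. and LEVIT, B. YA. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

BICKEL, P. J. (1984). Parametric robustness: Small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

CHEN, L. H. Y., GOLDSTEIN, L. and SHAO, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer, Heidelberg.

EFROMOVICH, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* **24** 1126–1144.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

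FRAZIER, M. and JAWERTH, B. (1985). Decomposition of Besov spaces. *Indiana Univ. Math. J.* **34** 777–799.

GALTCHOUK, L. and PERGAMENSHCHIKOV, S. (2008). Adaptive nonparametric estimation in heteroscedastic regression models. Part 2: Asymptotic efficiency. arXiv:0804.1584.

GILL, R. D. and LEVIT, B. YA. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, G. K. (1984). Experimental design for nonparametric estimation of a regression function. In *Anal. Complex Inf. Systems*, Part 2, 58–61. Inst. Inform. Transmission, Moscow (in Russian).

GOLUBEV, G. K. and NUSSBAUM, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18** 758–778.

GOLUBEV, G. K. and NUSSBAUM, M. (1992). Adaptive spline estimates for nonparametric regression models. *Theory Probab. Appl.* **37** 521–529.

GRAMA, I. and NUSSBAUM, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11** 1–36.

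LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

NUSSBAUM, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13** 984–997.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

ZHOU, Y. (2026). Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743.
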